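\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact complexity of a preconditioned difference of convex step with a separable nonsmooth term}
\author{Claude}
\date{Autonomous unpublished manuscript}

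\begin{document}
\maketitle

\begin{abstract}
A step of a preconditioned difference of convex (DC) algorithm minimizes a quadratic with matrix $A$ plus a block separable convex term. We determine exactly how well a deterministic method can do this when it may use any linear algebra but reaches the separable term through the proximal maps of its blocks. For every positive definite $A$ and every schedule of calls, the squared minimax error, taken over all block dimensions, is the value of an explicit semidefinite program. After $n$ parallel rounds the error is exactly $((\sqrt{\kappa_*}-1)/(\sqrt{\kappa_*}+1))^n$, where $\kappa_*$ is the condition number under the best diagonal scaling. After $n$ symmetric Gauss--Seidel sweeps it is exactly $((\chi-1)/(\chi+1))^n$, where $\chi$ is the basis constant of the coordinates in the energy norm. A triangular preconditioner attains this value. For the discrete Laplacian $\chi=O(\kappa_*^{1/4})$, and for operators of order between $-1$ and $1$ it is bounded independently of the mesh. A fixed number of these sweeps suffices for global convergence of the DC algorithm with extrapolation and line search on semialgebraic problems.
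\end{abstract}

\paragraph{MSC codes.} 65K10, 65F08, 90C25, 90C26, 90C60.

\section{Introduction}

Consider the DC program
\begin{equation}\label{eq:dc}
\min_{x\in X}\ E(x):=f(x)+g_1(x)-g_2(x),\qquad g_1(x)=\sum_{i=1}^p h_i(x_i).
\end{equation}
The function $f$ is convex with a Lipschitz gradient, $g_2$ is convex and finite, and each $h_i$ is a proper closed convex function of one block $x_i\in\R^m$. SCAD regression, its grouped variants and phase field models with pointwise constraints have this form. Zhang and Sun \cite{ZS} combine the extrapolated proximal DC algorithm \cite{WCP} with a non-monotone line search \cite{FSS} and a preconditioner. Each step of their Algorithm 2, and of their Algorithm 1 when $f$ is quadratic, computes a point of the form
\begin{equation}\label{eq:sub}
x^*=\argmin_{x\in X}\ F(x),\qquad F(x):=\tfrac12\ip{Ax}{x}-\ip bx+\sum_{i=1}^p h_i(x_i).
\end{equation}
The positive definite matrix $A$ carries the preconditioner. For quadratic $g_1$ this is linear algebra \cite[Proposition 2]{ZS}. For nonsmooth $g_1$ only the proximal maps of the $h_i$ are at hand, and the SCAD experiment in \cite[Section 5.1]{ZS} chooses the metric so that the matrix in \eqref{eq:sub} is a multiple of the identity. This leaves a basic question. How much can preconditioning achieve in the presence of a nonsmooth separable term?

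Earlier methods for \eqref{eq:sub} fall into two groups. Splitting methods call all the proximal maps at once. Giselsson and Boyd \cite{GB} proved the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for Peaceman--Rachford splitting and chose a diagonal metric to reduce the condition number $\kappa$. Sweeping methods, such as projected SOR \cite{Cryer,YZSG}, call the maps one after another. Sharp bounds exist for particular sweeping methods \cite{SSC,KGHN}. Accelerated versions exist for two blocks \cite{CP}, for a nonsmooth term in one block \cite{LST}, and in general in terms of an aggregate Lipschitz constant \cite{LSD}. The lower bounds in \cite{AS,WS} hold up to constants and use specially designed couplings. The exact complexities in \cite{Drori,DT22,PR} concern classes described by a few scalars. To our knowledge, the exact complexity for a general matrix $A$ was unknown for both groups.

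Our contributions are as follows. Theorem \ref{thm:main} gives the exact minimax error for every $A$ and every schedule of calls. When the calls are made one at a time, the answer is a walk in the cone
\begin{equation}\label{eq:cone}
\cC=\{D\text{ diagonal}:\ DA+AD\succeq0\}.
\end{equation}
The walk starts at the identity and stays in $\cC$, and a call to block $i$ allows it to increase $D_{ii}$. The minimax error is the infimum of those $\varepsilon$ for which the walk can end in $\varepsilon^{-2}I+\cC$.

Theorem \ref{thm:closed} evaluates the error for the two classical schedules. With parallel calls, no linear preconditioner improves on the best diagonal scaling, even if systems with $A$ are solved exactly. With symmetric sweeps, $\sqrt{\kappa_*}$ is replaced by the basis constant $\chi$, which can stay bounded while $\kappa_*\to\infty$. In both cases a method without memory is optimal at every iteration, so extrapolation and line search cannot improve the worst case on \eqref{eq:sub}. Theorem \ref{thm:dc} inserts the optimal sweeps into the algorithm of \cite{ZS}, with no error control and with $g_1$ and $g_2$ both allowed to be nonsmooth.

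The upper bounds hold for every block dimension $m\ge1$. The matching lower bounds concern deterministic methods and, as usual in oracle complexity, require $m$ to be large.

Section \ref{sec:pre} fixes the model and Section \ref{sec:alg} presents two algorithms. Section \ref{sec:conv} proves the three theorems. Section \ref{sec:ex} evaluates the constants for model problems, and Section \ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:pre}

Let $p\ge2$ and $X=\R^{p\times m}$, with $\ip xy=\tr(x^\top y)$. The block $x_i$ is the $i$th row of $x$, and $p\times p$ matrices act from the left. We write $\ip xy_H=\ip{Hx}y$ and $\|x\|_H^2=\ip xx_H$, and use $\|\cdot\|_H$ also for the induced operator norm. Throughout, $A\in\R^{p\times p}$ is symmetric positive definite. The solution of \eqref{eq:sub} is characterized by $(b-Ax^*)_i\in\partial h_i(x_i^*)$ for all $i$.

With the unit vectors $e_i\in\R^p$, put $J_i=\frac12(e_ie_i^\top A+Ae_ie_i^\top)$. Then $\ip{J_iu}u=\ip{u_i}{(Au)_i}$, and $\tr(J_iZ)=(AZ)_{ii}$ for symmetric $Z$. For every $\nu>0$,
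\begin{equation}\label{eq:waves}
4\nu J_i=a_+a_+^\top-a_-a_-^\top,\qquad a_\pm=\nu e_i\pm Ae_i.
\end{equation}

\begin{definition}[Schedules and minimax error]
A \emph{call} to block $i$ chooses $z\in\R^m$ and $\nu>0$. It returns
\[
\prox_{h_i/\nu}(z)=\argmin_u\{h_i(u)+\tfrac\nu2\|u-z\|^2\}
\]
and the value of $h_i$ there. A \emph{schedule} is a list $\cS=(S_1,\dots,S_T)$ of nonempty subsets of $\{1,\dots,p\}$. It is \emph{sequential} if all $S_t$ are singletons.

A \emph{method} knows $A$, $b$ and a starting point $y^0$. In round $t$ it makes one call to each block in $S_t$, and after round $T$ it outputs $y\in X$. The calls and the output are arbitrary deterministic functions of these data and of the answers from earlier rounds. Let $\cE_m(A,\cS)$ be the infimum of all $\varepsilon\ge0$ for which some method guarantees
\[
\|y-x^*\|_A\le\varepsilon\|y^0-x^*\|_A
\]
for all $b$, $y^0$ and proper closed convex $h_i$. Set $\cE(A,\cS)=\sup_m\cE_m(A,\cS)$.
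\end{definition}

A \emph{parallel round} has $S_t=\{1,\dots,p\}$. A \emph{forward sweep} calls the blocks $1,\dots,p$ in turn, and a \emph{backward sweep} reverses this order. A \emph{symmetric sweep} is a forward sweep followed by a backward one.

Two constants of $A$ will appear. The first is
\begin{equation}\label{eq:kappa}
\kappa_*=\min\{\kappa:\ A\preceq D\preceq\kappa A\text{ for some diagonal }D\}.
\end{equation}
For the second, let $P_k$ be the projection onto the first $k$ coordinates of $\R^p$, and put
\begin{equation}\label{eq:chi}
\gamma_k=\max_{\substack{0\ne u\in\ran P_k\\0\ne v\in\ker P_k}}\frac{\ip uv_A}{\|u\|_A\|v\|_A},\qquad
\gamma=\max_{1\le k<p}\gamma_k,\qquad \chi=\frac1{\sqrt{1-\gamma^2}}.
\end{equation}
Equivalently, $\chi=\max_k\|P_k\|_A$ is the basis constant of $e_1,\dots,e_p$ in the norm $\|\cdot\|_A$.

We use three known results.
\begin{itemize}
\item[(F1)] \emph{Semidefinite duality} \cite{BN01}. If a semidefinite minimization problem is strictly feasible and bounded below, then its dual has the same value and attains it. Optimal primal and dual solutions satisfy complementary slackness.
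\item[(F2)] \emph{Arveson's distance formula} \cite{Arv,Par}. For $Q\in\R^{p\times p}$, the minimum of the spectral norm $\|Q-R\|$ over lower triangular $R$ equals $\max_{1\le k<p}\|P_kQ(I-P_k)\|$.
\item[(F3)] \emph{The uniform Kurdyka--\L ojasiewicz inequality} \cite{BST}. Let $\Psi$ be proper, closed and semialgebraic, and equal to a constant $\Psi_*$ on a compact set $\Omega\subset\dom\partial\Psi$. There are $\theta\in[\frac12,1)$ and $C,\epsilon>0$ such that $(\Psi(z)-\Psi_*)_+^\theta\le C\dist(0,\partial\Psi(z))$ whenever $\dist(z,\Omega)<\epsilon$ and $\Psi(z)<\Psi_*+\epsilon$. Here $\partial\Psi$ is the limiting subdifferential.
\end{itemize}

\section{Preconditioned iterations determined by the schedule}\label{sec:alg}

We attach to $A$ and $\cS$ the following program in symmetric $p\times p$ matrices:
\begin{equation}\label{eq:P}
\begin{aligned}
\val(A,\cS)=\max\ &\tr(AZ_T)\\
\text{subject to }&\tr(AZ_0)\le1,\quad Z_T\succeq0,\\
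&Z_{t-1}\succeq Y_{t,i}\succeq Z_t,\quad (AY_{t,i})_{ii}\le0\qquad(1\le t\le T,\ i\in S_t).
\end{aligned}
\end{equation}
In the lower bound, $Z_t$ will be the Gram matrix of the part of $x^*$ that is still hidden after round $t$. The upper bound uses the program
\begin{equation}\label{eq:D}
\begin{aligned}
\inf\ &\rho\\
\text{subject to }&H_0=\rho A,\quad H_t=H_{t-1}+\sum_{i\in S_t}\mu_{t,i}J_i,\quad H_{t-1}=\sum_{i\in S_t}G_{t,i},\quad H_T\succeq A,\\
&\rho\ge0,\quad\mu_{t,i}\ge0,\quad G_{t,i}\succeq0,\quad G_{t,i}+\mu_{t,i}J_i\succeq0\qquad(1\le t\le T,\ i\in S_t).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:dual}
The infimum of $\rho$ over the strictly feasible points of \eqref{eq:D}, and also over all its feasible points, equals $\val(A,\cS)$.
\end{proposition}
\begin{proof}
Give the constraints of \eqref{eq:P}, in the order written, the multipliers $\rho$, $G_\infty$, $G_{t,i}$, $G'_{t,i}$ and $\mu_{t,i}$. The coefficient of $Y_{t,i}$ in the Lagrangian vanishes when $G'_{t,i}=G_{t,i}+\mu_{t,i}J_i$. The coefficients of $Z_0$, of $Z_t$ for $0<t<T$, and of $Z_T$ vanish when
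\[
\sum_iG_{1,i}=\rho A,\qquad\sum_iG_{t+1,i}=\sum_iG'_{t,i},\qquad\sum_iG'_{T,i}=A+G_\infty.
\]
So \eqref{eq:P} and \eqref{eq:D} are dual to each other. The choice $\rho=2$, with small $\mu_{t,i}>0$ and $G_{t,i}=H_{t-1}/|S_t|$, is strictly feasible. By (F1) the values agree. Convex combinations with this point approximate every feasible point by strictly feasible ones.
\end{proof}

Algorithm \ref{alg:general} turns a strictly feasible point into a method. All the matrices that it inverts are then positive definite. The idea of reading a method off the dual of a worst case program is due to Drori and Taylor \cite{DT20}. The splitting of $H_{t-1}$ among simultaneous calls has the form of the matrix cube relaxation \cite{BN02}.

\begin{algorithm}[h]
\caption{Preconditioned iteration for an arbitrary schedule}\label{alg:general}
\begin{algorithmic}[1]
\State Choose a strictly feasible point of \eqref{eq:D}. Perform Steps 2 and 3 for $t=1,\dots,T$.
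\State For each $i\in S_t$, compute
\[
\nu_i=\biggl(\frac{(AG_{t,i}^{-1}A)_{ii}}{(G_{t,i}^{-1})_{ii}}\biggr)^{1/2},\qquad
v_i=\prox_{h_i/\nu_i}\Bigl(y_i^{t-1}-\frac{(Ay^{t-1}-b)_i}{\nu_i}\Bigr)-y_i^{t-1}.
\]
\State Set $y^t=y^{t-1}+\frac12H_t^{-1}\sum_{i\in S_t}\mu_{t,i}(\nu_ie_i+Ae_i)v_i$.
\end{algorithmic}
\end{algorithm}

For parallel rounds and symmetric sweeps a single matrix suffices. Given $c\ge1$, we call $N\in\R^{p\times p}$ \emph{$c$-admissible} if
\begin{equation}\label{eq:adm}
|\ip{(N-cA)v}u|\le\sqrt{c^2-1}\,\|u\|_A\|v\|_A\qquad\text{for all }u,v\in\R^p.
\end{equation}
This property passes to $N^\top$. It says that $\|A^{-1}N-cI\|_A\le\sqrt{c^2-1}$, or equivalently
\begin{equation}\label{eq:adm2}
A+N^\top A^{-1}N\preceq c(N+N^\top).
\end{equation}
In particular $N_{ii}>0$.

\begin{algorithm}[h]
\caption{One step $y\mapsto y^+$ with a triangular $c$-admissible preconditioner $N$}\label{alg:sweep}
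\begin{algorithmic}[1]
\State Solve $0\in Ay-b+N(\bar x-y)+\partial g_1(\bar x)$ by substitution:
\[
\bar x_i=\prox_{h_i/N_{ii}}\Bigl(y_i-\frac1{N_{ii}}\Bigl[(Ay-b)_i+\sum_{j\ne i}N_{ij}(\bar x_j-y_j)\Bigr]\Bigr).
\]
\State Set $y^+=y+\frac1{c+1}(I+A^{-1}N)(\bar x-y)$.
\end{algorithmic}
\end{algorithm}

Step 1 of Algorithm \ref{alg:sweep} is a forward sweep, a backward sweep or a parallel round, according as $N$ is lower triangular, upper triangular or diagonal. It is the substitution of \cite{Cryer,YZSG}, except that $N$ need not share any entries with $A$. Linear corrections after a sweep also occur in \cite{HTY,YZSG}. The one in Step 2 uses one solve with $A$ and makes no call. Table \ref{tab} summarizes what will be proved.

\begin{table}[h]
\centering
\caption{Exact minimax errors.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
schedule & $\cE(A,\cS)$ & method\\\hline
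arbitrary & $\val(A,\cS)^{1/2}$ & Algorithm \ref{alg:general}, to any accuracy\\\hline
$n$ parallel rounds & $\bigl(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\bigr)^n$ & Algorithm \ref{alg:sweep}, diagonal $N$\\\hline
$n$ symmetric sweeps & $\bigl(\frac{\chi-1}{\chi+1}\bigr)^n$ & Algorithm \ref{alg:sweep}, triangular $N$ and $N^\top$\\\hline
\end{tabular}
\end{table}

The next proposition supplies the preconditioners.

\begin{proposition}\label{prop:N}
The least $c$ for which a lower triangular $c$-admissible matrix exists is $\chi$. If $D$ attains \eqref{eq:kappa} and $\sigma=\sqrt{\kappa_*}$, then $D/\sigma$ is $c$-admissible with $c=\frac12(\sigma+\sigma^{-1})$.
\end{proposition}
\begin{proof}
Factor $A=LL^\top=UU^\top$ with $L$ lower and $U$ upper triangular, and put $Q=L^{-1}AU^{-\top}$. Substituting $u=L^{-\top}u'$ and $v=U^{-\top}v'$ turns \eqref{eq:adm} into
\[
\|Q-c^{-1}L^{-1}NU^{-\top}\|\le\sqrt{1-c^{-2}}.
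\]
As $N$ runs over the lower triangular matrices, so does $c^{-1}L^{-1}NU^{-\top}$. Since $L^{-\top}$ preserves $\ran P_k$ and $U^{-\top}$ preserves $\ker P_k$, the same substitution gives $\|P_kQ(I-P_k)\|=\gamma_k$. By (F2), a suitable $N$ exists exactly when $\gamma\le\sqrt{1-c^{-2}}$, that is, when $c\ge\chi$.

For the second claim, $A^{-1}D/\sigma$ is self-adjoint for $\ip\cdot\cdot_A$. Its spectrum lies in $[\sigma^{-1},\sigma]$, an interval with midpoint $c$ and half-length $\sqrt{c^2-1}$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We first prove matching upper and lower bounds for an arbitrary schedule. We then derive the closed forms and return to the DC program.

\subsection{Convergence and optimality of Algorithm \ref{alg:general}}

\begin{lemma}\label{lem:upper}
Algorithm \ref{alg:general} satisfies $\|y^t-x^*\|_{H_t}\le\|y^{t-1}-x^*\|_{H_{t-1}}$ for each $t$. In particular, $\|y^T-x^*\|_A^2\le\rho\|y^0-x^*\|_A^2$.
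\end{lemma}
\begin{proof}
Fix $t$ and omit it from $G_{t,i}$ and $\mu_{t,i}$. For $i\in S_t$, take $a_\pm$ from \eqref{eq:waves} with $\nu=\nu_i$. The choice of $\nu_i$ gives $a_+^\top G_i^{-1}a_-=0$. Put $\alpha=a_-^\top G_i^{-1}a_-$. Testing $G_i+\mu_iJ_i\succeq0$ on $G_i^{-1}a_-$ yields $\alpha-\mu_i\alpha^2/(4\nu_i)\ge0$, so $\mu_i\alpha\le4\nu_i$. By the Cauchy--Schwarz inequality $a_-a_-^\top\preceq\alpha G_i$. Hence
\begin{equation}\label{eq:G}
\frac{\mu_i}{4\nu_i}\|\nu_iu_i-(Au)_i\|^2\le\|u\|_{G_i}^2\qquad(u\in X).
\end{equation}
Consider the quadratic function
\[
q(u)=\|u\|_{H_{t-1}}^2+\sum_{i\in S_t}\mu_i\ip{u_i-v_i}{(Au)_i-\nu_iv_i}.
\]
The inequality $4\nu\ip z{z'}\ge-\|\nu z-z'\|^2$ shows that the $i$th summand is at least $-\frac{\mu_i}{4\nu_i}\|\nu_iu_i-(Au)_i\|^2$. The answer $v_i$ has cancelled. Since $H_{t-1}=\sum_iG_i$, \eqref{eq:G} gives $q\ge0$ on $X$.

The quadratic part of $q$ is $\|u\|_{H_t}^2$ and its linear part is $-\sum_i\mu_i\ip{\nu_iu_i+(Au)_i}{v_i}$. Its minimizer is therefore $w=y^t-y^{t-1}$.

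Put $u^*=x^*-y^{t-1}$. The call to block $i$ gives $(b-Ay^{t-1})_i-\nu_iv_i\in\partial h_i(y_i^{t-1}+v_i)$, while $(b-Ax^*)_i\in\partial h_i(x_i^*)$. Monotonicity of $\partial h_i$ gives $\ip{u_i^*-v_i}{(Au^*)_i-\nu_iv_i}\le0$. Thus
\[
\|x^*-y^t\|_{H_t}^2=q(u^*)-q(w)\le q(u^*)\le\|u^*\|_{H_{t-1}}^2.
\]
The last claim follows from $H_0=\rho A$ and $H_T\succeq A$.
\end{proof}

The lower bound uses the resisting oracle of Nemirovski and Yudin \cite{NY}. As in \cite{Drori,DT22}, the hard instance is built from prescribed Gram matrices. Here each $h_i$ is the indicator function of a polytope.

\begin{lemma}\label{lem:lower}
Let $(Z_t,Y_{t,i})$ be feasible for \eqref{eq:P}, and let $m\ge2p(T+1)$. For every method there are polytopes $K_i\subset\R^m$ with the following property. If $b=y^0=0$ and $h_i$ is the indicator function of $K_i$, then $\|x^*\|_A\le1$ and the output satisfies $\|y-x^*\|_A^2\ge\tr(AZ_T)$.
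\end{lemma}
\begin{proof}
\emph{The instance.} Set $Z_{T+1}=0$ and $R_t=(Z_{t-1}-Z_t)^{1/2}$ for $1\le t\le T+1$. Since $0\preceq Z_{t-1}-Y_{t,i}\preceq R_t^2$, we can write
\[
Z_{t-1}-Y_{t,i}=R_tC_{t,i}R_t,\qquad0\preceq C_{t,i}\preceq I.
\]
Let $U_1,\dots,U_{T+1}\in\R^{p\times m}$ have jointly orthonormal rows, to be chosen below. Define
\[
x^*=\sum_{t=1}^{T+1}R_tU_t,\qquad
w_{t,i}=e_i^\top\Bigl(\sum_{s<t}R_sU_s+R_tC_{t,i}U_t\Bigr)\quad(i\in S_t).
\]
Let $K_i$ be the convex hull of $x_i^*$ and of all $w_{t,i}$ with $i\in S_t$. We have
\begin{equation}\label{eq:tail}
x_i^*-w_{t,i}=e_i^\top\Bigl(R_t(I-C_{t,i})U_t+\sum_{s>t}R_sU_s\Bigr),
\end{equation}
and so
\[
\ip{(Ax^*)_i}{x_i^*-w_{t,i}}=e_i^\top A\bigl(R_t(I-C_{t,i})R_t+Z_t\bigr)e_i=(AY_{t,i})_{ii}\le0.
\]
Hence $-(Ax^*)_i$ is normal to $K_i$ at $x_i^*$, and $x^*$ solves \eqref{eq:sub}. Also $\|x^*\|_A^2=\tr(AZ_0)\le1$.

\emph{The oracle.} After the method has submitted the calls of round $t$, choose the rows of $U_t$ orthogonal to the rows of $U_1,\dots,U_{t-1}$ and to all points submitted so far. Answer a call at $z$ to block $i$ with the projection $w$ of $z$ onto
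\[
\conv\{w_{s,i}:\ s\le t,\ i\in S_s\}
\]
and with the value $0$. This set depends only on $U_1,\dots,U_t$. At the end, choose $U_{T+1}$ in the same way, with its rows orthogonal also to those of the output $y$. At most $2p(T+1)$ vectors are involved, so these choices are possible.

\emph{Consistency.} We show that the answer $w$ is the projection of $z$ onto the whole of $K_i$. Let $w'$ be one of the remaining generators, namely $x_i^*$ or some $w_{s,i}$ with $s>t$. Then $w'-w_{t,i}$ equals $e_i^\top R_t(I-C_{t,i})U_t$ plus a combination of rows of later matrices $U_s$. It is therefore orthogonal to $z$. The point $w$ has no component along these later rows. Its component along the rows of $U_t$ is $\alpha\,e_i^\top R_tC_{t,i}U_t$ for some $\alpha\in[0,1]$. Thus
\[
\ip{z-w}{w'-w_{t,i}}=-\alpha\,e_i^\top R_tC_{t,i}(I-C_{t,i})R_te_i\le0.
\]
By the definition of $w$ we also have $\ip{z-w}{w_{t,i}-w}\le0$. Adding the two inequalities gives $\ip{z-w}{w'-w}\le0$, as required.

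The method therefore produces $y$ on this fixed instance. Finally, $(x^*-y)U_{T+1}^\top=R_{T+1}$, which gives $\|x^*-y\|_A^2\ge\tr(AR_{T+1}^2)=\tr(AZ_T)$.
\end{proof}

\begin{remark}\label{rem:ls}
Lemma \ref{lem:lower} remains true if the method may also evaluate the $h_i$ at up to $\ell$ points of its choice between rounds, provided that $m$ is increased by $\ell$. After round $t$, the intersection of $K_i$ with the row space of $U_1,\dots,U_t$ does not depend on the later $U_s$. The oracle reports $0$ at a point of this intersection and $+\infty$ at any other point, and it keeps the later $U_s$ orthogonal to the point. Line searches on $F$ with a bounded number of trials therefore do not lower the minimax error.
\end{remark}

For a sequential schedule with $S_t=\{i_t\}$, a \emph{walk} is a sequence $D_0,\dots,D_T$ in the cone \eqref{eq:cone} such that each $D_t-D_{t-1}$ is a nonnegative multiple of $e_{i_t}e_{i_t}^\top$. We write $D_0\to D_T$ if such a walk exists.

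\begin{theorem}\label{thm:main}
For every symmetric positive definite $A$ and every schedule $\cS$, the following hold.
\begin{itemize}
\item[\rm(i)] \textbf{Exact complexity}: $\cE_m(A,\cS)^2\le\val(A,\cS)$ for all $m$, with equality when $m\ge2p(T+1)$.
\item[\rm(ii)] \textbf{Walks}: If $\cS$ is sequential, then
\[
\cE(A,\cS)^{-2}=\sup\{\tau>0:\ I\to D\text{ for some }D\in\tau I+\cC\}.
\]
\item[\rm(iii)] \textbf{Periodic schedules}: If $\cS$ is sequential and $\cS^n$ is its $n$-fold repetition, then $\cE(A,\cS^n)^{1/n}$ converges to $\tau_*^{-1/2}$, where
\[
\tau_*=\sup\{\tau>0:\ \text{there are }D\to D'\text{ with }DA+AD\succ0\text{ and }D'-\tau D\in\cC\}.
\]
\end{itemize}
The suprema may be infinite, with the convention $1/\infty=0$.
\end{theorem}
\begin{proof}
(i) Combine Proposition \ref{prop:dual} with Lemmas \ref{lem:upper} and \ref{lem:lower}.

(ii) Now $G_{t,i_t}=H_{t-1}$, so the matrix inequalities in \eqref{eq:D} reduce to $H_t\succeq0$ for all $t$ and $H_T\succeq A$. By Proposition \ref{prop:dual} we may restrict to $\rho>0$. Put $D_t=I+\rho^{-1}\sum_{s\le t}\mu_{s,i_s}e_{i_s}e_{i_s}^\top$. Then $H_t=\frac\rho2(D_tA+AD_t)$, and the constraints say exactly that $(D_t)$ is a walk ending in $\rho^{-1}I+\cC$.

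(iii) Walks can be added and multiplied by positive numbers, and a constant sequence in $\cC$ is a walk. Let $\tau,D,D'$ be as in the definition of $\tau_*$. By induction there is a walk along $\cS^n$ from $D$ into $\tau^nD+\cC$. Choose $\epsilon>0$ with $I-\epsilon D\in\cC$ and $D-\epsilon I\in\cC$. Multiplying the walk by $\epsilon$ and adding $I-\epsilon D$ gives a walk from $I$ into $\epsilon^2\tau^nI+\cC$. By (ii), $\cE(A,\cS^n)^{-2}\ge\epsilon^2\tau^n$.

Conversely, suppose that $I=D^{(0)}\to\dots\to D^{(n)}\in\tau^nI+\cC$, each arrow being a walk along $\cS$. Put $D=\sum_{j=0}^{n-1}\tau^{-j}D^{(j)}$ and $D'=\sum_{j=0}^{n-1}\tau^{-j}D^{(j+1)}$. Then $D\to D'$ and $DA+AD\succeq2A$. Moreover $D'-\tau D=\tau(\tau^{-n}D^{(n)}-I)\in\cC$. Hence $\tau\le\tau_*$, and (ii) gives $\cE(A,\cS^n)^{-2}\le\tau_*^n$.
\end{proof}

For fixed $\tau$, the conditions in (iii) are linear matrix inequalities over one period. The optimal rate of any cyclic order can thus be computed by bisection.

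\subsection{Convergence and optimality of Algorithm \ref{alg:sweep}}

\begin{lemma}\label{lem:sweep}
Algorithm \ref{alg:sweep} satisfies
\[
\|y^+-x^*\|_A^2\le\frac{c-1}{c+1}\|y-x^*\|_A^2,\qquad F(\bar x)-F(x^*)\le2(c^2-1)\|y-x^*\|_A^2.
\]
\end{lemma}
\begin{proof}
Put $u=x^*-y$, $v=\bar x-y$ and $w=A^{-1}Nv$. Monotonicity of $\partial g_1$ between $\bar x$ and $x^*$ gives $\ip{u-v}{u-w}_A\le0$. Together with \eqref{eq:adm2}, this yields
\begin{equation}\label{eq:two}
\|u\|_A^2+\ip vw_A\le\ip u{v+w}_A,\qquad\|v\pm w\|_A^2\le2(c\pm1)\ip vw_A.
\end{equation}
Therefore
\[
\Bigl\|u-\frac{v+w}{c+1}\Bigr\|_A^2\le\|u\|_A^2-\frac{2(\|u\|_A^2+\ip vw_A)}{c+1}+\frac{2\ip vw_A}{c+1}=\frac{c-1}{c+1}\|u\|_A^2.
\]
By \eqref{eq:two} and the Cauchy--Schwarz inequality, $\ip vw_A\le2(c+1)\|u\|_A^2$. Moreover $A(v-w)\in\partial F(\bar x)$, and $F$ is $1$-strongly convex for $\|\cdot\|_A$. Hence $F(\bar x)-F(x^*)\le\frac12\|v-w\|_A^2\le(c-1)\ip vw_A$, which gives the second estimate.
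\end{proof}

\begin{theorem}\label{thm:closed}
For every symmetric positive definite $A$ and every $n\ge1$, the following hold.
\begin{itemize}
\item[\rm(i)] \textbf{Parallel rounds}: If $\cS$ consists of $n$ parallel rounds, then
\[
\cE(A,\cS)=\Bigl(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\Bigr)^n.
\]
\item[\rm(ii)] \textbf{Sweeps}: If $\cS$ consists of $n$ sweeps, alternately forward and backward, then
\[
\cE(A,\cS)=\Bigl(\frac{\chi-1}{\chi+1}\Bigr)^{n/2}.
\]
\end{itemize}
Both values are attained by repeating Algorithm \ref{alg:sweep} with the matrices of Proposition \ref{prop:N}, using $N^\top$ for the backward sweeps.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition \ref{prop:N} and Lemma \ref{lem:sweep}. For the lower bounds we construct feasible points of \eqref{eq:P}, up to division by $\tr(AZ_0)>0$.

(i) Put $\sigma=\sqrt{\kappa_*}$ and $r=(\sigma-1)/(\sigma+1)$. We may assume $r>0$. Let $D$ attain \eqref{eq:kappa}, which is a strictly feasible semidefinite program in $(\kappa,D)$. By (F1) there are $V,W\succeq0$ with
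\[
V_{ii}=W_{ii}\ \text{ for all }i,\qquad\tr(AW)=1,\qquad(D-A)V=0,\qquad(\kappa_*A-D)W=0.
\]
With $N=D/\sigma$, the last two equations read $AV=\sigma NV$ and $AW=\sigma^{-1}NW$. Set $Z=\sigma^{-1}V+\sigma W$. Then $AZ=N(V+W)$ and $AZA=N(\sigma V+\sigma^{-1}W)N$. Fix $i$ and take $a_\pm$ from \eqref{eq:waves} with $\nu=N_{ii}$. These identities give
\[
a_+^\top Za_-=0,\qquad a_\pm^\top Za_\pm=2\nu^2V_{ii}(\sigma+\sigma^{-1}\pm2).
\]
In particular $a_-^\top Za_-=r^2a_+^\top Za_+$. Define
\[
Y_i=r^2Z+(1-r^2)\frac{Za_-a_-^\top Z}{a_-^\top Za_-},
\]
omitting the fraction if its denominator vanishes. Then $r^2Z\preceq Y_i\preceq Z$ and
\[
a_-^\top Y_ia_-=a_-^\top Za_-=r^2a_+^\top Za_+=a_+^\top Y_ia_+.
\]
By \eqref{eq:waves}, $(AY_i)_{ii}=0$. So $Z_t=r^{2t}Z$ and $Y_{t,i}=r^{2t-2}Y_i$ give $\val(A,\cS)\ge r^{2n}$.

(ii) Put $r=\sqrt{(\chi-1)/(\chi+1)}$, so that $\gamma=2r/(1+r^2)$. Again we may assume $r>0$. We place the classical two-sided chain \cite{AS} across the worst cut. Choose $k$ with $\gamma_k=\gamma$, and let $B_0=\{1,\dots,k\}$ and $B_1=\{k+1,\dots,p\}$. Choose $u^0,u^1\in\R^p$, supported on $B_0$ and $B_1$, with $\|u^j\|_A=1$ and $\ip{u^0}{u^1}_A=-\gamma$. The index $j$ on vectors, on $B_j$ and on $W_j$ is read modulo $2$. The pair is extremal, so the Lagrange conditions give
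\[
(Au^{j+1})_i=-\gamma(Au^j)_i\qquad(i\in B_j).
\]
Set $z^j=u^{j+1}+ru^j$ and $W_j=z^j(z^j)^\top+r^2z^{j+1}(z^{j+1})^\top$. Then $\tr(AW_0)=\tr(AW_1)>0$ and
\[
W_j-r^2W_{j+1}=(1-r^4)z^j(z^j)^\top\succeq0.
\]
For $i\in B_j$ we obtain
\[
(AW_j)_{ii}=\bigl[r(r-\gamma)+r^2(1-\gamma r)\bigr]u_i^j(Au^j)_i=0.
\]
Let $j(t)$ be the number of changes between $B_0$ and $B_1$ during the first $t$ calls. The first call lies in $B_0$, so $i_t\in B_{j(t)}$. Take $Z_0=W_0$ and $Z_t=Y_{t,i_t}=r^{2j(t)}W_{j(t)}$. Each sweep makes one change, and there is none between consecutive sweeps. Thus $j(T)=n$ and $\val(A,\cS)\ge r^{2n}$.
\end{proof}

\begin{remark}
The rate in (i) is the one obtained for Peaceman--Rachford splitting in \cite{GB}. The new statement is that no method with parallel calls does better, for any $A$. This covers FISTA, ADMM and primal--dual methods with arbitrary linear preconditioners and adaptive diagonal metrics. For $n$ forward sweeps, the proof of (ii) has $j(T)=2n-1$ and gives $r^{2n-1}\le\cE\le r^n$. Their exact rate is given by Theorem \ref{thm:main}(iii).
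\end{remark}

\subsection{Convergence of the DC algorithm with a fixed number of sweeps}

We return to \eqref{eq:dc}. Assume that $E$ is level-bounded and that
\begin{equation}\label{eq:maj}
0\le f(u)-f(y)-\ip{\nabla f(y)}{u-y}\le\tfrac12\|u-y\|_A^2\qquad(u,y\in X).
\end{equation}
Fix a finite nonempty set $\Lambda\subset(0,\infty)$ of trial steps, and parameters $\eta,b_1>0$, $\omega\ge0$ and $b_2\in[0,1)$. Fix also a triangular $c$-admissible $N$; the best choice has $c=\chi$. Put
\[
\vartheta=\max\Bigl\{b_2,\frac{1+\max\Lambda}{1+b_1+\max\Lambda}\Bigr\},\qquad\delta=\frac{1-\vartheta^2}4,\qquad n_*=1+\Bigl\lceil c\log\frac{2c}\delta\Bigr\rceil.
\]
Starting from $y^0=x^0\in\dom g_1$, iterate as follows.
\begin{enumerate}
\item Choose $\xi^k\in\partial g_2(x^k)$. Starting at $x^k$, apply $n_*$ steps of Algorithm \ref{alg:sweep} to
\[
F_k(u)=f(y^k)+\ip{\nabla f(y^k)}{u-y^k}+\tfrac12\|u-y^k\|_A^2+g_1(u)-g_2(x^k)-\ip{\xi^k}{u-x^k}.
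\]
Let $\bar x^k$ be the point $\bar x$ of the last step, and put $d^k=\bar x^k-x^k$.
\item Let $\lambda_k$ be the largest $\lambda\in\Lambda$ with $E(\bar x^k+\lambda d^k)\le E(\bar x^k)-(\eta\lambda-\frac\omega{k+1})\|d^k\|^2$, and put $\beta_{k+1}=1/(1+b_1+\lambda_k)$. If there is none, put $\lambda_k=0$ and $\beta_{k+1}=b_2$.
\item Set $x^{k+1}=\bar x^k+\lambda_kd^k$ and $y^{k+1}=x^{k+1}+\beta_{k+1}(x^{k+1}-x^k)$.
\end{enumerate}
Steps 2 and 3 are the line search determined extrapolation of \cite{ZS}. In Algorithm 2 of that paper, $A=LM$ and $F_k$ is minimized exactly.

\begin{theorem}\label{thm:dc}
Under these assumptions the following hold.
\begin{itemize}
\item[\rm(i)] \textbf{Monotonicity and boundedness}: The values $V_k=E(x^k)+\frac12\|y^k-x^k\|_A^2$ are eventually nonincreasing, and $(x^k)$ is bounded.
\item[\rm(ii)] \textbf{Optimality}: Every cluster point $x$ satisfies $0\in\nabla f(x)+\partial g_1(x)-\partial g_2(x)$.
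\item[\rm(iii)] \textbf{Convergence}: If $f$, $g_1$ and $g_2$ are semialgebraic, then $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\hat x^k$ minimize $F_k$, and put $\Gamma_k=F_k(x^k)-F_k(\hat x^k)\ge\frac12\|x^k-\hat x^k\|_A^2$. Since $\frac{c-1}{c+1}\le\exp(-2/c)$, Lemma \ref{lem:sweep} and the choice of $n_*$ give $F_k(\bar x^k)-F_k(\hat x^k)\le\delta^2\Gamma_k$. Strong convexity then gives $\|d^k\|_A\le(1+\delta)\sqrt{2\Gamma_k}$.

By \eqref{eq:maj} and convexity of $g_2$, we have $E\le F_k$ and $F_k(x^k)\le V_k$. Also $\|y^{k+1}-x^{k+1}\|_A\le\vartheta\|d^k\|_A$. Once $\omega/(k+1)\le\eta\min\Lambda$, we have $E(x^{k+1})\le E(\bar x^k)$, and hence
\begin{equation}\label{eq:desc}
V_{k+1}\le V_k-\bigl[1-\delta^2-\vartheta^2(1+\delta)^2\bigr]\Gamma_k\le V_k-2\delta\Gamma_k.
\end{equation}
As $E$ is closed and level-bounded, $(x^k)$ is bounded, $V_k$ has a finite limit $V_*$, and $\Gamma_k\to0$.

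(ii) Put $s_k=(\Gamma_k+\Gamma_{k-1})^{1/2}$, and let $C$ denote constants independent of $k$. The points $x^k$, $y^k$ and $\hat x^k$ lie within $Cs_k$ of one another. Optimality of $\hat x^k$ gives
\[
\zeta^k:=\nabla f(\hat x^k)-\nabla f(y^k)-A(\hat x^k-y^k)\in\nabla f(\hat x^k)+\partial g_1(\hat x^k)-\xi^k,\qquad\|\zeta^k\|\le Cs_k.
\]
The $\xi^k$ are bounded, so the claim follows from the closedness of the graphs of $\partial g_1$ and $\partial g_2$.

(iii) Following \cite{LPT}, we use the conjugate of $g_2$ in the semialgebraic function
\[
\Psi(u,\xi)=f(u)+g_1(u)+g_2^*(\xi)-\ip\xi u.
\]
Write $\Psi_k=\Psi(\hat x^k,\xi^k)$. The Fenchel equality and \eqref{eq:maj} give $0\le F_k(\hat x^k)-\Psi_k\le Cs_k^2$ and $0\le V_k-F_k(x^k)\le Cs_k^2$. Thus
\[
0\le V_k-\Psi_k\le Cs_k^2,\qquad(\zeta^k,x^k-\hat x^k)\in\partial\Psi(\hat x^k,\xi^k).
\]
A closed convex function is continuous along convergent sequences that carry bounded subgradients. So $\Psi=V_*$ on the compact cluster set of $(\hat x^k,\xi^k)$, and $0\in\partial\Psi$ there. Put $r_k=V_k-V_*$. For large $k$, (F3) gives $r_k\le Cs_k^{1/\theta}$, and \eqref{eq:desc} turns this into
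\[
r_k^{2\theta}\le C(r_{k-1}-r_{k+1}).
\]
For $j\ge0$, the large indices $k$ with $2^{-j-1}<r_k\le2^{-j}$ form an interval. Summing the last inequality over all its members but the first shows that it has at most $C2^{j(2\theta-1)}$ members. On this interval $\sum\Gamma_k\le C2^{-j}$, so the Cauchy--Schwarz inequality gives $\sum\sqrt{\Gamma_k}\le C2^{-j(1-\theta)}$. These bounds are summable in $j$, and $r_k=0$ forces $\Gamma_k=0$. Since $\|x^{k+1}-x^k\|\le C\sqrt{\Gamma_k}$, the proof is complete.
\end{proof}

\section{Model problems}\label{sec:ex}

A sweep and a parallel round both make $p$ calls. We now compare the two by evaluating $\chi$ and $\kappa_*$. No numerical experiments are reported; the figures below come from Theorem \ref{thm:closed}.

\subsection{The one-dimensional Laplacian}

Let $A=\operatorname{tridiag}(-1,2,-1)$. Across the cut at $k$ we have $\ip uv_A=-u_kv_{k+1}$. The first and last diagonal entries of the inverse of the $k\times k$ matrix of this type equal $k/(k+1)$. Hence $\gamma_k^2=\frac k{k+1}\cdot\frac{p-k}{p-k+1}$.

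For any $A$ and any diagonal matrix $\Xi$ of signs, \eqref{eq:kappa} implies
\begin{equation}\label{eq:sign}
\kappa_*^{-1}\|u\|_A^2\le\|\Xi u\|_A^2\le\kappa_*\|u\|_A^2.
\end{equation}
Here the two extreme eigenvectors differ only by signs, so $\kappa_*$ is the ordinary condition number. For odd $p$ we obtain
\[
\chi=\frac{p+3}{2\sqrt{p+1}},\qquad\sqrt{\kappa_*}=\cot\frac\pi{2(p+1)}.
\]
With $p=9999$, a guaranteed error reduction by $10^{-6}$ takes $691$ alternating sweeps. The best method with parallel calls takes about $44{,}000$ rounds.

\subsection{Local and nonlocal operators on a grid}

Index the blocks by $\{1,\dots,\ell\}^d$ in lexicographic order. For $\omega\in[-\pi,\pi]^d$ put $\hat u(\omega)=\sum_ku_k\mathrm e^{\mathrm ik\cdot\omega}$. A bounded symbol $\psi$ with $\psi(-\omega)=\overline{\psi(\omega)}$ defines a real matrix $\mathsf T(\psi)$ by
\[
\ip{\mathsf T(\psi)v}u=(2\pi)^{-d}\int\psi\,\hat v\,\overline{\hat u}\,d\omega.
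\]
Let $A=\mathsf T(a)$ with $a$ even and $a(\omega)\asymp(\ell^{-1}+|\omega|)^{2s}$, where $s\in\R$. The case $s=1$ is the gradient energy in the Ginzburg--Landau model, and $0<s<1$ gives its fractional versions. Implied constants are independent of $\ell$.

\begin{proposition}\label{prop:grid}
As $\ell\to\infty$, we have $\sqrt{\kappa_*}\asymp\ell^{|s|}$, whereas
\[
\chi=O(1)\ \text{ if }|s|<\tfrac12,\qquad\chi=O(\ell^{|s|-1/2}\log\ell)\ \text{ if }|s|\ge\tfrac12,\qquad\chi=O(\ell^{1/2})\ \text{ if }s=1.
\]
Explicit preconditioners $N=\mathsf T(\psi)$ achieve these bounds.
\end{proposition}
\begin{proof}
Clearly $\kappa_*\le\sup a/\inf a\lesssim\ell^{2|s|}$. For the converse let $u_k=\varphi(k/\ell)$ with $0\ne\varphi\in C_c^\infty((0,1)^d)$. Then $\|u\|^2\asymp\ell^d$, and summation by parts gives $|\hat u(\omega)|\le C_j\ell^d(1+\ell|\omega|)^{-j}$ for every $j$. Hence $\|u\|_A^2\asymp\ell^{d-2s}$. The signs $\Xi_{kk}=(-1)^{k_1}$ translate $\hat u$ by $\pi$ in $\omega_1$, so $\|\Xi u\|_A^2\asymp\ell^d$. Now apply \eqref{eq:sign}.

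By the Cauchy--Schwarz inequality, $\mathsf T(\psi)$ is $c$-admissible if $|\psi-ca|\le\sqrt{c^2-1}\,a$, that is, if
\begin{equation}\label{eq:symbol}
|\psi|^2/a+a\le2c\operatorname{Re}\psi.
\end{equation}
If it is also lower triangular, then $\chi\le c$ by Proposition \ref{prop:N}. Write $\omega=(\omega_1,\omega')$. For $|\alpha|<1$ take
\[
\psi=\ell^{\alpha/2-s}q^\alpha,\qquad q(\omega)=1-\exp(\mathrm i\omega_1-\ell^{-1}-|\omega'|).
\]
The binomial series of $q^\alpha$ has constant term $1$ and otherwise only positive powers of $\mathrm e^{\mathrm i\omega_1}$. So $\mathsf T(\psi)$ is lower triangular. We have $\operatorname{Re}q>0$ and $|q|\asymp\ell^{-1}+|\omega|$. It follows that $\operatorname{Re}\psi\ge|\psi|\cos(\pi\alpha/2)$ and $|\psi|/a+a/|\psi|\lesssim\ell^{|s-\alpha/2|}$. Thus \eqref{eq:symbol} holds with $c\lesssim\ell^{|s-\alpha/2|}/\cos(\pi\alpha/2)$. Choose $\alpha=2s$ if $|s|<\frac12$, and $\alpha=\operatorname{sign}(s)(1-1/\log\ell)$ otherwise.

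For $s=1$ take $\psi=\ell^{-1/2}\bigl(\ell^{-1}+\sum_j(1-\mathrm e^{\mathrm i\omega_j})\bigr)$. Its matrix is lower triangular, with at most $d+1$ nonzero entries in each row. The left side of \eqref{eq:symbol} is $O(\ell^{-1}+|\omega|^2)$, while $\operatorname{Re}\psi\gtrsim\ell^{-1/2}(\ell^{-1}+|\omega|^2)$. So $c\lesssim\ell^{1/2}$ suffices.
\end{proof}

\begin{remark}
The threshold $|s|=\frac12$ is classical in prediction theory. For $d=1$ and a fixed integrable even weight $a>0$, the supremum of $\gamma$ over $\ell$ is the cosine of the angle between past and future in $L^2(a)$. By \cite{HS,HMW}, it is less than $1$ exactly when $a$ is a Muckenhoupt $A_2$ weight. By Theorem \ref{thm:closed}, these are exactly the Toeplitz couplings for which sweeps can converge at a rate independent of the number of blocks.
\end{remark}

\section{Conclusion}\label{sec:end}

We have determined the minimax error of a preconditioned DC step for every coupling matrix and every fixed schedule of proximal calls. Parallel calls are governed by the best diagonal scaling and sweeps by the basis constant, and the ratio between the two can be arbitrarily large. The results count calls and not arithmetic. Algorithm \ref{alg:sweep} needs a product and a solve with $A$ in each step, and the optimal triangular matrix is dense in general. The exact complexity remains open for scalar blocks, for randomized methods and for schedules chosen adaptively.

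\end{document}
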